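\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Cand}{\mathrm{S_{Cent}}}
\newcommand{\Cent}{\mathrm{Cent}^{\star}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\TTH}{\mathrm{TTH}}
\newcommand{\one}{\mathbf{1}}

\title{Short Proofs for Byzantine-Tolerant Centroid Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, a server averages vectors in $\mathbb{R}^d$ sent by $n$ clients, up to $t$ of which may be Byzantine. Cambus, Melnyk, Milentijevi\'c and Schmid studied how well the centroid of the non-faulty vectors can be approximated when the output must also satisfy a validity condition. Their main result places the best approximation ratio under box validity between $\sqrt{\min\{(n-t)/t,d\}}$ and $2\sqrt{\min\{n,d\}}$. We prove the stronger bounds $\sqrt{\min\{n-t,d\}}$ and $1+\sqrt{\min\{n,d\}}$, each in a few lines. The upper bound comes from the trace of a projection, and the lower bound from an input on which only one Byzantine client responds. Together they close, up to a constant factor, the gap left open in that work. We also recover the original lower bound when all clients respond, and we derive their second result, a tight $2d$-approximation under convex validity, from one application of Helly's theorem.
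\end{abstract}

\section{Introduction}

Federated learning~\cite{fedavg} trains a model on data that never leaves the clients. In each round, the clients send update vectors to a server, which would like to compute their average. A Byzantine client can send any vector, or none, and the server cannot tell which of the received vectors to trust. Two requirements are then natural. The output should be \emph{valid}: it should lie in a region determined by the non-faulty vectors, such as their bounding box or their convex hull. It should also be close to the centroid of these vectors.

Cambus, Melnyk, Milentijevi\'c and Schmid~\cite{source} quantified the conflict between the two requirements. They use the approximation ratio of Cambus and Melnyk~\cite{centroid}, which measures the error in units of the radius of the smallest ball containing all averages of $n-t$ received vectors. In this paper, we give simpler proofs of their main results, for the same algorithms and in the same model.

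\subsection{The benefits of measuring from the center}

Let $o$ and $R$ be the center and the radius of the ball above. The true centroid is within $R$ of $o$, so for an upper bound it suffices to control the distance from the output to $o$.

For box validity, the proof in~\cite[Lemma~3.9]{source} takes the case $n>d$ from~\cite{centroid}. For $n<d$, it normalizes the bounding box of the averages to a cube and counts incidences between faces of the cube and linearly independent averages. We instead let $P$ be the projection onto the span of the inputs. In the direction of the $k$-th unit vector $u_k$, the box extends at most $R\|Pu_k\|$ from $o$, and $\sum_k\|Pu_k\|^2$ is the rank of $P$. No case distinction, normalization or counting is needed.

For convex validity, the proof in~\cite[Lemmas~3.12 and~3.13]{source} projects the inputs onto a line, divides them into three classes, and uses a lemma on the faces of the safe area, the set of outputs that are certain to be valid. We instead take the usual proof that the safe area is non-empty, which applies Helly's theorem to a family of convex hulls, and add one ball around $o$ to the family.

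\subsection{Contributions}

Throughout, $1\le t<n/3$. Our first theorem contains the main result of~\cite{source}.

\begin{theorem}[Box validity]\label{thm:box}\leavevmode
\begin{enumerate}
\item[(a)] The Box algorithm and the trimmed mean satisfy box validity and have approximation ratio at most $1+\sqrt{\min\{n,d\}}\le 2\sqrt{\min\{n,d\}}$.
\item[(b)] Every algorithm satisfying box validity has approximation ratio at least $\sqrt{\min\{n-t,d\}}$.
\item[(c)] If only inputs on which all $n$ clients respond are allowed, every such algorithm still has ratio at least $\sqrt{\min\{\lfloor n/t\rfloor,d+1\}}\ge\sqrt{\min\{(n-t)/t,d\}}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) already imply both bounds of~\cite{source}. They differ by an additive $1$ when $d\le n-t$, and otherwise by a further factor of at most $\sqrt{3/2}$. Part (b) uses the fact that Byzantine clients may stay silent, as they may in~\cite{source,centroid}. Part (c) shows that the original bound does not depend on this. Our second theorem is the other main result of~\cite{source}.

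\begin{theorem}[Convex validity]\label{thm:convex}
Let $n>(d+1)t$. The algorithm that outputs the point of the safe area closest to $o$ satisfies convex validity and has approximation ratio at most $2d$. No algorithm satisfying convex validity has a smaller ratio.
\end{theorem}

Helly's theorem is the only outside result used for these two theorems. As a supplement, Lemma~\ref{lem:expander} uses Ramanujan graphs to show that the best ratio under box validity is $\Theta(\sqrt{\min\{n,d\}})$ even when all clients respond.

The bounds of~\cite{source} are stated there in several forms, and we follow the Contributions section of that paper. Its proofs arrive at the slightly weaker values $\sqrt{\frac12\min\{\lfloor(n-t)/t\rfloor,d\}}$ and $2d+1$. Its abstract prints $\min\{(n-t)/t,\sqrt d\}$ for the box lower bound, as does its Table~1, and $\sqrt{2d}$ for the convex upper bound. These two expressions must be misprints. The first exceeds the upper bound $2\sqrt n$ for $(n,t,d)=(10,1,81)$, and the second is below the lower bound $2d$.

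\subsection{Related Work}

Mendes, Herlihy, Vaidya and Garg~\cite{mendes} studied agreement under convex validity and showed with Helly's theorem that the safe area is non-empty for $n>(d+1)t$. This is also the classical proof of the centerpoint theorem; see~\cite{helly}. Cambus and Melnyk~\cite{centroid} introduced centroid approximation and the Box algorithm. They proved the upper bound $2\sqrt d$ for this algorithm and for the trimmed-mean algorithm RB-TM of El-Mhamdi et al.~\cite{jungle}, as well as the lower bound $2d$ for convex validity. More recent work~\cite{meb,ballvalidity} defines validity through the smallest ball around the non-faulty vectors, and enlarges candidate balls until they intersect. Those balls enclose inputs rather than averages. We know of no later proof of the bounds of~\cite{source}.

Several of our ingredients come from this work, and we reprove them to be self-contained. Section~\ref{sec:guarantees} follows~\cite{centroid} and~\cite[Lemma~3.10]{source}. Placing clients on the coordinate axes is the construction of~\cite[Lemma~3.11]{source}, and Lemma~\ref{lem:convexLB} is the example of~\cite[Theorem~4.1]{centroid} as extended in~\cite[Lemma~3.8]{source}. Both papers use silent clients to make the radius zero. The trace identity is standard and is often stated as ``leverage scores sum to the rank''. Our additions are its use in Lemma~\ref{lem:boxUB}, the input with a single responding Byzantine client in Lemma~\ref{lem:boxLB}, the better radius estimate in Lemma~\ref{lem:boxLBall}, and the arguments of Lemmas~\ref{lem:convexUB} and~\ref{lem:expander}.

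\section{Model and Definitions}

We use the model of~\cite{source}. There are $n$ clients, of which at most $t$ are Byzantine. Each non-faulty client sends its vector to the server, while a Byzantine client sends an arbitrary vector or nothing. The server thus receives $v_1,\dots,v_m\in\mathbb{R}^d$, where
\[
m=n-t+s,\qquad 0\le s\le t .
\]
At most $s$ of these vectors are Byzantine. The output depends only on what the server receives, and any $n-t$ of the senders could be exactly the non-faulty clients. We write $\|x\|$ for the Euclidean norm, $x[k]$ for the $k$-th coordinate of $x$, and $u_1,\dots,u_d$ for the standard unit vectors.

\subsection{Centroid approximation}

Let $\Cent$ be the centroid, that is, the average, of the non-faulty vectors.

\begin{definition}[Candidate centroids]
The set of candidates $\Cand$ consists of the vectors $c_I=\frac1{n-t}\sum_{i\in I}v_i$ with $I\subseteq[m]$ and $|I|=n-t$. The smallest ball containing $\Cand$ has center $o$ and radius $R$. The centroid hyperbox $\CH$ is the coordinate-parallel bounding box of $\Cand$.
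\end{definition}

\begin{definition}[Approximation ratio]
An algorithm has approximation ratio at most $\alpha$ if its output $z$ satisfies $\|z-\Cent\|\le\alpha R$ in every execution.
\end{definition}

Each candidate omits exactly $s$ received vectors. By symmetry, $\Cent$ is the average of those candidates that use only non-faulty vectors. Hence
\begin{equation}\label{eq:true}
\|\Cent-o\|\le R .
\end{equation}

\subsection{Validity conditions}

\begin{definition}[Validity]
An algorithm satisfies \textbf{box validity} if its output always lies in the coordinate-parallel bounding box of the non-faulty vectors. It satisfies \textbf{convex validity} if its output always lies in their convex hull.
\end{definition}

\begin{definition}[Trimmed trusted hyperbox]\label{def:tth}
Fix $k\in[d]$, and let $x_1\le\dots\le x_m$ be the $k$-th coordinates of the received vectors. The $k$-th side of the trimmed trusted hyperbox $\TTH$ is $[x_{s+1},x_{m-s}]$. The $k$-th coordinate of the \textbf{trimmed mean} is the average of $x_{s+1},\dots,x_{m-s}$. The \textbf{Box algorithm} outputs the center of $\TTH\cap\CH$.
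\end{definition}

Trimming leaves $m-2s\ge n-2t>0$ values. The trimmed mean is the aggregation step of RB-TM.

\begin{definition}[Safe area]
The safe area is the intersection of the convex hulls $C_I=\Conv\{v_i:i\in I\}$ over all $I\subseteq[m]$ with $|I|=n-t$.
\end{definition}

Some such $I$ contains only non-faulty clients, so an algorithm whose output lies in the safe area satisfies convex validity.

\section{Centroid approximation under box and convex validity}

We first record two basic facts about box validity. We then prove the bounds, and finally transfer them to peer-to-peer networks.

\subsection{Guarantees given by box validity}\label{sec:guarantees}

\begin{lemma}\label{lem:valid}
The trimmed mean and the Box algorithm satisfy box validity and output a point of $\CH$.
\end{lemma}
\begin{proof}
Fix a coordinate and use the notation of Definition~\ref{def:tth}. One of the $s+1$ smallest values and one of the $s+1$ largest values are non-faulty, so every point of $\TTH$ is valid. The average of $x_{s+1},\dots,x_{m-s}$ lies between the averages of $x_1,\dots,x_{m-s}$ and of $x_{s+1},\dots,x_m$, which are the endpoints of the side of $\CH$. Thus the trimmed mean lies in $\TTH\cap\CH$. This box is therefore non-empty, and it contains its center.
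\end{proof}

\begin{lemma}\label{lem:zero}
If in every coordinate at most $s$ received vectors are non-zero, then an algorithm satisfying box validity outputs $0$.
\end{lemma}
\begin{proof}
For each $k$, some $n-t$ received vectors vanish in coordinate $k$. They could be the non-faulty ones, so the output vanishes in coordinate $k$ as well.
\end{proof}

\subsection{Upper and lower bounds}

Table~\ref{tab:overview} gives an overview of the bounds. We begin with box validity.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
validity & bound & stated in~\cite{source} & proved here\\
\midrule
box & upper & $2\sqrt{\min\{n,d\}}$ & $1+\sqrt{\min\{n,d\}}$ (Lemma~\ref{lem:boxUB})\\
box & lower & $\sqrt{\min\{(n-t)/t,d\}}$ & $\sqrt{\min\{n-t,d\}}$ (Lemma~\ref{lem:boxLB})\\
box & lower, $m=n$ & $\sqrt{\min\{(n-t)/t,d\}}$ & $\sqrt{\min\{\lfloor n/t\rfloor,d+1\}}$ (Lemma~\ref{lem:boxLBall})\\
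 & & & $\sqrt{\min\{n,d\}/6}$ (Lemma~\ref{lem:expander})\\
convex & upper and lower & $2d$ & $2d$ (Lemmas~\ref{lem:convexUB} and~\ref{lem:convexLB})\\
\bottomrule
\end{tabular}
\caption{Bounds on the approximation ratio. The last row assumes $n>(d+1)t$.}
\label{tab:overview}
\end{table}

\begin{lemma}[Upper bound for box validity]\label{lem:boxUB}
Every $z\in\CH$ satisfies $\|z-\Cent\|\le\bigl(1+\sqrt{\min\{n,d\}}\bigr)R$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the linear span $V$ of the received vectors. All candidates lie in $V$. So does $o$, since otherwise $Po$ would be strictly closer than $o$ to each of them. Hence, for every candidate $c$ and every $k$,
\[
|c[k]-o[k]|=|\langle c-o,Pu_k\rangle|\le R\,\|Pu_k\| .
\]
The same bound holds for $|z[k]-o[k]|$, because $z[k]$ lies between the $k$-th coordinates of two candidates. As $\|Pu_k\|^2=\langle u_k,Pu_k\rangle$, we get
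\[
\|z-o\|^2\le R^2\sum_{k=1}^d\|Pu_k\|^2=R^2\operatorname{tr}P=R^2\dim V\le R^2\min\{n,d\}.
\]
The claim follows from~\eqref{eq:true} and the triangle inequality.
\end{proof}

\begin{lemma}[Lower bound for box validity]\label{lem:boxLB}
Every algorithm satisfying box validity has approximation ratio at least $\sqrt q$, where $q=\min\{n-t,d\}$.
\end{lemma}
\begin{proof}
Let the $n-t$ non-faulty clients send $u_1,\dots,u_q,0,\dots,0$. One Byzantine client sends $0$ and the others are silent, so $s=1$. By Lemma~\ref{lem:zero} the output is $0$, which is at distance $\sqrt q/(n-t)$ from $\Cent$. Every candidate equals $\Cent$ or $\Cent-u_k/(n-t)$ for some $k$, so $R\le1/(n-t)$.
\end{proof}

If all clients must respond, we repeat each unit vector $t$ times, as in~\cite{source}. The candidates then lie in a simplex. Measuring from its barycenter makes up for the rounding of $(n-t)/t$.

\begin{lemma}[Lower bound without silent clients]\label{lem:boxLBall}
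On inputs with $m=n$, every algorithm satisfying box validity has approximation ratio at least $\sqrt{q+1}$, where $q=\min\{\lfloor(n-t)/t\rfloor,d\}$.
\end{lemma}
\begin{proof}
For each $k\in[q]$, let $t$ non-faulty clients send $\frac{n-t}{t}u_k$. All other clients, $t$ of which are Byzantine, send $0$. By Lemma~\ref{lem:zero} the output is $0$, at distance $\sqrt q$ from $\Cent=u_1+\dots+u_q$. Omitting $t$ vectors gives a candidate $\Cent-x$ with $x\in\Conv\{0,u_1,\dots,u_q\}$. For $g=\Cent/(q+1)$, both
\[
\|g\|^2=\frac{q}{(q+1)^2}\qquad\text{and}\qquad\|u_k-g\|^2=1-\frac2{q+1}+\frac q{(q+1)^2}\quad(k\in[q])
\]
are at most $q/(q+1)$. Hence $R\le\sqrt{q/(q+1)}$.
\end{proof}

Since $q+1=\min\{\lfloor n/t\rfloor,d+1\}$ in the last lemma, Lemmas~\ref{lem:valid}--\ref{lem:boxLBall} prove Theorem~\ref{thm:box}.

We turn to convex validity. Helly's theorem~\cite{helly} states that a finite family of convex sets in $\mathbb{R}^d$ has a common point if every subfamily of at most $d+1$ sets has one.

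\begin{lemma}[Upper bound for convex validity]\label{lem:convexUB}
If $n>(d+1)t$, then the safe area meets the closed ball $B$ of radius $(2d-1)R$ around $o$. Consequently, its point closest to $o$ is within $2dR$ of $\Cent$.
\end{lemma}
\begin{proof}
We apply Helly's theorem to $B$ and the hulls $C_I$. Each hull omits $s$ indices, and $m=n-t+s>(d+1)s$. Thus any $d+1$ or fewer hulls share a received vector.

It remains to consider $B$ together with at most $d$ hulls. Choose a set $U\subseteq[m]$ of size $ds$ that contains all indices omitted by these hulls, and let $W=[m]\setminus U$. Then $|W|>s$, and the centroid $p$ of the vectors indexed by $W$ lies in each of these hulls. We show that $p\in B$.

Split $U$ into $d$ blocks of size $s$, and let $c_j$ be the candidate that omits the $j$-th block. Let $\bar c$ be the average of the candidates obtained by omitting an $s$-subset of $W$, taken over all such subsets. With $\sigma=\sum_{i\in U}v_i$, we have
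\[
(n-t)\sum_{j=1}^dc_j=d\,|W|\,p+(d-1)\,\sigma,\qquad (n-t)\,\bar c=(|W|-s)\,p+\sigma .
\]
Eliminating $\sigma$ and using $|W|+(d-1)s=n-t$ gives
\[
p=c_1+\dots+c_d-(d-1)\,\bar c .
\]
The coefficients sum to $1$, and $c_1,\dots,c_d,\bar c$ are all within $R$ of $o$. Hence $\|p-o\|\le dR+(d-1)R$, as required. The second statement follows from~\eqref{eq:true}.
\end{proof}

The known matching example completes the proof of Theorem~\ref{thm:convex}.

\begin{lemma}[Lower bound for convex validity~\cite{centroid,source}]\label{lem:convexLB}
If $n>(d+1)t$, then every algorithm satisfying convex validity has approximation ratio at least $2d$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, the vectors $a_k=u_1+\varepsilon u_k$, $k\in[d]$, are linearly independent. For each $k$, let $t$ non-faulty clients send $\frac{n-t}{t}a_k$. All other clients, $t$ of which are Byzantine, send $0$. The $k$-th group could be the Byzantine one, so the output lies in the span of $\{a_j:j\ne k\}$ for every $k$. It is therefore $0$, at distance at least $d$ from $\Cent=a_1+\dots+a_d$. Every candidate is $\Cent-x$ with $x\in\Conv\{0,a_1,\dots,a_d\}$, and every such $x$ is within $\frac12+\varepsilon$ of $u_1/2$. The ratio is thus at least $d/(\frac12+\varepsilon)$. Let $\varepsilon\to0$.
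\end{proof}

The last lemma is not needed for either theorem. It shows that the order of magnitude in Lemma~\ref{lem:boxLB} does not depend on silent clients. We use the existence of bipartite Ramanujan multigraphs, due to Marcus, Spielman and Srivastava~\cite[Theorem~1.1]{mss}: for all $n$ and all $t\ge3$, there is a sum $M$ of $t$ permutation matrices of size $n\times n$ such that $\|Mx\|\le2\sqrt{t-1}\,\|x\|$ for every $x$ orthogonal to the all-ones vector $\one$.

\begin{lemma}[Tight order without silent clients]\label{lem:expander}
On inputs with $m=n$, every algorithm satisfying box validity has approximation ratio at least $\sqrt{q/6}$, where $q=\min\{n,d\}$.
\end{lemma}
\begin{proof}
Take $M$ as above if $t\ge3$, and $t$ times the identity matrix otherwise. In both cases $\|Mx\|\le2\sqrt t\,\|x\|$ for $x\perp\one$. Let all clients be non-faulty, and let $v_i$ consist of the first $q$ entries of the $i$-th column of $M$, padded with zeros. Each row of $M$ has sum $t$ and at most $t$ non-zero entries. So $\|\Cent\|=t\sqrt q/n$, and the output is $0$ by Lemma~\ref{lem:zero}.

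For $|I|=n-t$, let $\one_I$ be the indicator vector of $I$ and put $x=\one_I/(n-t)-\one/n$. Then $x\perp\one$ and $\|x\|^2=t/(n(n-t))$. The vector $c_I-\Cent$ consists of the first $q$ entries of $Mx$, padded with zeros, so $R\le2t/\sqrt{n(n-t)}$. The ratio is therefore at least $\frac12\sqrt{q(n-t)/n}\ge\sqrt{q/6}$.
\end{proof}

\subsection{Peer-to-peer networks}

As observed in~\cite{source}, such bounds carry over to exact agreement in a synchronous, fully connected network without a server. For $t<n/3$, interactive consistency~\cite{pease} gives all non-faulty clients the same list, with a vector or a blank for each client, in which the entries of non-faulty clients are correct. Each client applies the same deterministic rule to this list, and the upper bounds hold with $R$ computed from the list. For the lower bounds, let every responding Byzantine client follow the protocol with the stated vector as its input. Any $n-t$ responding clients could then be the non-faulty ones, which is the only property of the model that these proofs use.

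\end{document}
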